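# A simple proof of the iteration bound for objective space algorithms based on local upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Objective space algorithms compute the nondominated set $Z_N$ of a multiobjective integer program through a sequence of scalarized problems. Dächert, Fleuren and Klamroth showed that $O(|Z_N|^{\lfloor p/2\rfloor})$ iterations suffice for a fixed number $p\ge2$ of objectives. This assumes that the search region is decomposed into its non-redundant search zones, and that each scalarization either finds a new nondominated point or proves its zone empty. Their proof imports a bound on the number of local upper bounds from computational geometry. We give a short, self-contained proof under the same assumptions. Its main step removes two objectives at the price of choosing one point and one index. It shows that any $n$ points in $\mathbb R^p$ have at most $(2n+1)^{\lfloor p/2\rfloor}$ local upper bounds. The argument only compares coordinates and needs no convexity, perturbation or general position assumption.

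**Keywords** Multiobjective optimization · Objective space algorithms · Search region · Local upper bounds · Maximal empty orthants

## 1 Introduction

Many exact methods for multiobjective integer programming delegate the actual optimization to a single-objective solver. They cover the unexplored part of the objective space by *search zones* and examine these one at a time. Since solver calls are expensive, it is important to know how many zones have to be examined.

Dächert, Fleuren and Klamroth (2024, Theorem 1) answer this question for the *natural decomposition*, which has one zone for each *local upper bound* of the points found so far. For a fixed number $p\geq 2$ of objectives and a scalarization that always finds a new nondominated point or proves its zone empty, they obtain $O(|Z_N|^{\lfloor p/2\rfloor})$ iterations. The difficult ingredient is that $n$ points have $O(n^{\lfloor p/2\rfloor})$ local upper bounds, which they take from Boissonnat et al. (1998) and Kaplan et al. (2008). We prove the whole theorem, including this ingredient, from the definitions. No result from the literature is used in the proofs.

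We outline the idea in Sect. 1.1 and fix the notation in Sect. 1.2. Section 2 contains the algorithm and its analysis. Section 3 compares the argument with earlier proofs and credits the ideas on which it builds, and Sect. 4 concludes.

### 1.1 The challenge in higher dimensions

Each component of a local upper bound either equals a global bound or is copied from one of the $n$ given points. Moreover, the first $p-1$ components determine the last one. This gives $O(n^{p-1})$ at once, and the task is to lower the exponent to $\lfloor p/2\rfloor$.

To this end we let one point account for two components. Among the points that define the first $p-1$ components, we take one whose last coordinate is largest. This point supplies the value of one component, and it can also stand in for the unknown last component as a threshold. What remains is a local upper bound in dimension $p-2$.

### 1.2 Problem formulation and notation

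For $y,z\in\mathbb R^p$ we write $y\leqq z$ if $y_i\le z_i$ for all $i$, and $y<z$ if $y_i<z_i$ for all $i$. Maximality always refers to $\leqq$, and $e^i$ is the $i$th unit vector. We consider

$$\min\{f(x): x\in X\},\tag{MOIP}$$

where $X$ is the feasible set of an integer program and $f:X\to\mathbb Z^p$ consists of $p\ge2$ linear objectives. A point $z\in f(X)$ is *nondominated* if no other $y\in f(X)$ satisfies $y\leqq z$.

As in Dächert et al. (2024), the search takes place in a bounding box with upper corner $\mathbf M=(M,\dots,M)$. We denote by $Z_N$ the finite set of nondominated points in this box. The lower corner plays no role below.

## 2 The scalarization-based algorithm and its complexity

### 2.1 The search region and its decomposition

The following definition is the characterization in Klamroth et al. (2015, Proposition 2.6). We state it for arbitrary finite sets, so points may dominate each other or share coordinate values.

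**Definition 1** Let $p\ge1$ and let $N\subset\mathbb R^p$ be finite. A vector $u\leqq\mathbf M$ is *free* for $N$ if no $z\in N$ satisfies $z<u$. The maximal free vectors are the *local upper bounds* of $N$, and they form the set $U(N)$. The *search zone* of $u$ is $C(u)=\{z\in\mathbb R^p:z<u\}$.

A point $z\in N$ is a *defining point* for component $i$ of $u$ if $z_i=u_i$ and $z_k<u_k$ for all $k\ne i$.

**Remark 1** This is the set maintained by the usual update rule. The rule starts with the list $\{\mathbf M\}$. When a point $\bar z$ is inserted, each $u>\bar z$ in the list is replaced by the $p$ children obtained by lowering one component $u_i$ to $\bar z_i$. Redundant vectors are then discarded.

Indeed, a free vector $v\leqq u$ stays free exactly when $v_i\le\bar z_i$ for some $i$. This is automatic if $\bar z\not<u$, and otherwise it says that $v$ lies below a child of $u$. By induction, the free vectors are those lying below a member of the list, so the non-redundant list is $U(N)$. The dummy points $Me^i$ of Dächert et al. (2024) never satisfy $Me^i<u$ for $u\leqq\mathbf M$, so they do not affect $U(N)$.

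The zones $C(u)$, $u\in U(N)$, form the *natural decomposition* of the search region. A scalarization is *suitable* if, when applied to such a zone, it either returns a point of $Z_N\setminus N$ or certifies that $C(u)\cap Z_N=\emptyset$. With this decomposition, the generic algorithm of Dächert et al. (2024) reads as follows. The set $E$ records the zones certified to be empty.

**Algorithm 1** (Scalarization-based algorithm with the natural decomposition)

1. Set $N\leftarrow\emptyset$ and $E\leftarrow\emptyset$.
2. While $U(N)\setminus E\ne\emptyset$, choose any $u\in U(N)\setminus E$ and solve the scalarization for $C(u)$.
   - If it returns a new nondominated point $z$, set $N\leftarrow N\cup\{z\}$ and update $U(N)$.
   - Otherwise, set $E\leftarrow E\cup\{u\}$.
3. Return $N$.

### 2.2 The number of local upper bounds

We begin with the standard description of local upper bounds by defining points (Klamroth et al. 2015; Joswig and Loho 2020, Lemma 14).

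**Lemma 1** *Let $N\subset\mathbb R^p$ be finite. A free vector $u$ belongs to $U(N)$ if and only if every component $i$ with $u_i<M$ has a defining point.*

*Proof* Lowering components preserves freeness. Hence $u$ is maximal if and only if no single component $u_i<M$ can be raised slightly without losing freeness. Since $N$ is finite and $u$ is free, for small $\varepsilon>0$ the points $z\in N$ with $z<u+\varepsilon e^i$ are exactly the defining points for component $i$. □

Now let $p\ge3$ and $1\le j<p$. We write $\pi_j(y)\in\mathbb R^{p-2}$ for the vector $y$ with components $j$ and $p$ deleted. For $z\in N$ we set

$$N(j,z)=\{\pi_j(y)\;:\;y\in N,\ y_j<z_j,\ y_p\le z_p\}.$$

This set depends on $N$, $j$ and $z$ only, and not on any local upper bound. The next lemma is the main step.

**Lemma 2** (Dimension reduction) *Let $p\geq3$, let $N\subset\mathbb R^p$ be finite, and let $u\in U(N)$ satisfy $u_i<M$ for some $i<p$. Then there are $j<p$ and $z\in N$ such that*

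$$u_j=z_j\qquad\text{and}\qquad \pi_j(u)\in U(N(j,z)).$$

*Proof* By Lemma 1, at least one of the components $1,\dots,p-1$ of $u$ has a defining point. Among all defining points of these components, choose $z$ with $z_p$ largest, and let $j<p$ be the component it defines. Then $z_j=u_j$ and $z_p<u_p$.

Every $y\in N$ with $y_j<z_j$ and $y_p\le z_p$ therefore satisfies $y_j<u_j$ and $y_p<u_p$. Since $y\not<u$, it follows that $\pi_j(y)\not<\pi_j(u)$. Thus $\pi_j(u)$ is free for $N(j,z)$.

Next, let $i\notin\{j,p\}$ with $u_i<M$, and let $y$ be a defining point for component $i$ of $u$. Then $y_j<u_j=z_j$, and $y_p\le z_p$ by the choice of $z$. So $\pi_j(y)$ lies in $N(j,z)$ and defines the corresponding component of $\pi_j(u)$. Lemma 1 now gives $\pi_j(u)\in U(N(j,z))$. □

**Proposition 1** *Every set $N$ of $n\geq0$ points in $\mathbb R^p$, $p\ge1$, satisfies*

$$|U(N)|\le(2n+1)^{\lfloor p/2\rfloor}.$$

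*Proof* Two local upper bounds that agree in their first $p-1$ components are comparable, and hence equal. This settles $p=1$. It also settles $p=2$, where $u_1$ takes at most $n+1$ values by Lemma 1.

Let $p\ge3$ and proceed by induction on $p$. At most one $u\in U(N)$ has $u_1=\dots=u_{p-1}=M$. Every other $u\in U(N)$ is determined by the triple $(j,z,\pi_j(u))$ from Lemma 2, because this triple gives its first $p-1$ components. Therefore

$$|U(N)|\le1+\sum_{j=1}^{p-1}\ \sum_{z\in N}|U(N(j,z))|.\tag{1}$$

Each $N(j,z)$ consists of at most $n$ points in dimension $p-2$, so (1) already yields the order $O(n^{\lfloor p/2\rfloor})$ for fixed $p$.

For the explicit bound, put $q=\lfloor p/2\rfloor$, so that $p-1\le2q$. For each $j$, list the points of $N$ as $z^0,\dots,z^{n-1}$ in nondecreasing order of component $j$. Then $|N(j,z^r)|\le r$. The induction hypothesis and the inequality $2qa^{q-1}\le(a+2)^q-a^q$ for $a>0$ give

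$$|U(N)|\le1+\sum_{r=0}^{n-1}2q\,(2r+1)^{q-1}\le1+\sum_{r=0}^{n-1}\big((2r+3)^q-(2r+1)^q\big)=(2n+1)^q.\qquad\square$$

### 2.3 The number of iterations

It remains to pass from local upper bounds to iterations. This count is due to Klamroth et al. (2015, Sect. 2.5), and we include its proof for completeness.

**Theorem 1** *Let $p\ge2$ and let $Z_N$ be finite. With the natural decomposition and a suitable scalarization, Algorithm 1 stops after at most*

$$|Z_N|+(2|Z_N|+1)^{\lfloor p/2\rfloor}$$

*iterations, regardless of the order in which the zones are chosen. In particular, for fixed $p$ the number of iterations is $O(|Z_N|^{\lfloor p/2\rfloor})$.*

*Proof* Every iteration adds a new element to $N$ or to $E$. Since $N\subseteq Z_N$ throughout, there are at most $|Z_N|$ iterations of the first kind.

Suppose that $u\in U(N)$ is added to $E$. Then $C(u)\cap Z_N=\emptyset$, so $u$ is free for $Z_N$. Every vector that is free for $Z_N$ is also free for $N$, and $u$ is maximal among the latter. Hence $u\in U(Z_N)$. There are thus at most $|U(Z_N)|$ iterations of the second kind, and Proposition 1 completes the proof. □

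## 3 Related approaches to the complexity of the search region

The order of magnitude in Proposition 1 is known, and its exponent cannot be lowered (Kaplan et al. 2008; Joswig and Loho 2020, Corollary 18). Recent applications, such as Gokaj et al. (2026), continue to quote it from the literature. Our contribution is the direct proof through Lemma 2. We group the earlier work by method.

### 3.1 Unions of hypercubes

Kaplan et al. (2008) study search zones under the name *maximal empty orthants*. They rely on the bound of Boissonnat et al. (1998) for unions of axis-parallel hypercubes of equal size. As we recall it, the latter proof also uses induction on the dimension through faces of the cubes, together with a charging scheme for vertices. We therefore claim no originality for the use of such an induction. In the present argument, one injection gives the recurrence (1), and no charging is needed.

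### 3.2 Convex polytopes

The shortest earlier route that we know goes through polytopes. One perturbs the points into general position, applies a rapidly growing function to each coordinate, and shows that local upper bounds give rise to facets of a convex hull. The facets are then counted by the upper bound theorem of McMullen (1970).

The construction goes back to Scarf (1973). It was used by Bayer et al. (1998, Theorem 6.3) for monomial ideals, where Agnarsson (1997) had studied the same counting problem in terms of *outside corners*. Allamigeon et al. (2011) and Joswig and Loho (2020, Theorem 17) give tropical versions.

For the asymptotic statement, McMullen's theorem can be replaced by the short argument of Seidel (1995). Even then, one needs the perturbation, the lifting, the correspondence with facets and basic polytope theory. Lemma 2 replaces all of these steps. The polytope route does, however, give better constants for $p\geq4$.

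### 3.3 Sweeps and defining points

Closest to Lemma 2 are the algorithms that compute $U(N)$. Kaplan et al. (2008) process the points in order of one coordinate. The largest value in a given coordinate among the defining points of the *other* components appears in their box partition and in the update criterion of Klamroth et al. (2015); see Lacour et al. (2017, Sect. 2) for both. It also underlies the neighbor relation of Dächert et al. (2017). We use a point attaining this value for counting rather than for updating.

For $p=3$, Proposition 1 recovers the bound $2n+1$ of Dächert and Klamroth (2015). We are not aware of an earlier statement of (1) for general $p$. We have not checked the original texts of Boissonnat et al. (1998), Kaplan et al. (2008) and Agnarsson (1997) for an equivalent recurrence.

## 4 Summary and further ideas

Apart from at most one exception, a local upper bound in dimension $p\geq3$ is determined by an index, a point, and a local upper bound in dimension $p-2$. This observation explains the exponent $\lfloor p/2\rfloor$. It yields the iteration bound of Dächert et al. (2024) for the natural decomposition and every suitable scalarization, with an explicit constant and without excluding ties. It would be interesting to know whether an equally direct argument can reach the sharper constants obtained from polytopes.
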